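# Label Granularity Changes the Scaling Law: Minimax Rates for Fine-to-Coarse Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much fine-grained labels can improve a coarse classification task, and how many classes the improvement requires. Inputs are Gaussian, labels depend on an unknown $r$-dimensional linear representation, and the $K$ pretraining classes are unknown convex cells that subdivide the target classes. For $n$ samples in dimension $d$ and $K\ll n^2/d$, the minimax target error is $\min\{d,\,K^{-1/r}(d+\sqrt{dK})\}/n$ up to logarithms. For $r\ge3$ this is U-shaped in $K$, with its minimum at $K\approx d$. When the coefficients of the representation decay with exponent $\beta>1/r$, granularity changes the *exponent* of the scaling law. Every fixed $K$ gives error $n^{-\beta/(\beta+1)}$, whereas the best granularity gives $n^{-\beta/(\beta+1-1/r)}$ and must grow polynomially with $n$. The lower bounds hold for all learners, and the optimal rates are attained in polynomial time. We also show that, for arbitrary label functions, transfer is governed by a comparison of their noise sensitivities.

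## 1 Introduction

Image classifiers are often pretrained on far more classes than their target task contains. Hong et al. (2023) asked why this is needed. On ImageNet21k they found that transfer improves all the way to the leaf labels. On iNaturalist they found a U-shaped error curve, and a benefit that depends on how well the two label functions align.

Their theory shows that a particular network, trained by SGD on coarse labels, neglects rare features and then fails on a kind of sample absent from training. This leaves three questions open. Could a better learner do as well with coarse labels? Why should the number of classes be *large*? How large should it be?

We answer these questions in a model with a shared linear representation. Training and test inputs have the same distribution. The target task and the number of samples stay fixed as granularity varies, and the learner is unrestricted. The answer can be summarized as follows.

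> Subdividing the target classes into $K$ cells multiplies the effective sample size by $K^{1/r}$, until the classifier head has as many parameters as the learnable part of the backbone. That part grows with the dataset, so the best granularity grows too, and following it improves the exponent of the scaling law.

The paper makes three contributions.

- (*Granularity law*) We find the minimax target error as a function of $n$, $d$ and $K$ (Theorem 4.1). The U shape is information-theoretic, and it turns upward while each class still has many samples.
- (*Scaling law*) For power-law representations we find the error exponent at every granularity up to $n$, and the best exponent over all granularities (Theorem 4.2). Polynomially many classes are necessary to attain it, even for a binary target.
- (*Alignment*) For arbitrary source and target label functions, one modulus bounds the transfer error from above and below (Theorem 4.3). Consequently, for $K\le d$, every softmax network with an $r$-dimensional linear backbone that fits the fine labels transfers at the optimal rate.

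## 2 Related Work

### 2.1 Theoretical work

Hong et al. (2023; 2024) and Li et al. (2024) compare gradient training on coarse and on fine labels. They prove benefits on hard and on adversarial test samples, respectively. Their negative results concern specific training procedures. Ours concern all learners and the ordinary test error.

Zhang et al. (2023) come closest to our question. They derive an optimal class count of order $\sqrt n$ by balancing an upper bound, in a model where adding classes changes the inputs. When a fixed dataset is relabeled, as it is here, their bound decreases monotonically in $K$. The dependence on $K$ enters through assumed transfer coefficients. Related theories of shared representations measure the *diversity* of the source tasks (Du et al., 2021; Zhao et al., 2023; Cai et al., 2026). In our model a constant number of classes already spans the representation, and all further gain comes from the area of the class boundaries.

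Altabaa et al. (2025) show that extra supervision improves sample complexity whenever hypotheses that disagree on the output disagree more often on the extra labels. Our alignment modulus is an analogue, for representations, of their *CoT information*. In our model that kind of argument gives the rate $K^{-1/r}(d+K)/n$, which is not optimal when $K\gg d$.

Several tools are borrowed. Our initialization adapts sliced inverse regression (Li, 1991) and contour regression (Li et al., 2005). That thin slices can speed up noiseless single-index estimation appears in Kereta and Klock (2019). Our refinement step combines the Jensen argument of Li and Duan (1989), localization in the style of Balcan et al. (2007), and the random-polytope estimate of Bárány and Larman (1988). The baseline rate $d/n$ is classical (Long, 1995). Our lower bounds use Fano's method with reference distributions (Yang and Barron, 1999). To our knowledge, the rates in Theorems 4.1 and 4.2 are new.

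### 2.2 Experimental work

Huh et al. (2016), Mahajan et al. (2018) and Hong et al. (2023) vary the pretraining label space and measure transfer. Sorscher et al. (2022) show that selecting the training examples can change a scaling law. We keep the examples and change only their labels.

## 3 Problem Formulation and Intuition

### 3.1 Notations and methodology

We fix a latent dimension $r\ge2$, a bound $k\ge2$ on the number of target classes, and a constant $\kappa$ that is sufficiently large in terms of $r$. Constants $c,C,d_0,K_0$ depend only on $r,k,\kappa$ and the exponent $\beta$ below. Throughout, $n$ is sufficiently large, $K\ge K_0$, and

$$L=\ln n,\qquad \Lambda=L^{r+6},\qquad \delta=K^{-1/r}.$$

We write $a\approx b$ if $L^{-C}b\le a\le L^Cb$, and $a\asymp b$ if $cb\le a\le Cb$. The unit ball of $\mathbb R^r$ is $B$, the operator norm is $\|\cdot\|$, and $\Pi_j$ is the projection onto the first $j$ coordinates.

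A *baseline* learner sees $n$ inputs with their target labels. A *fine-to-coarse* learner also sees the source labels of the same inputs. Both are tested on the target label of a fresh input.

### 3.2 Why should the number of classes matter?

Suppose the backbone is wrong by an angle $\theta$. It then adds irrelevant noise of size $\theta$ to the latent vector. Only samples within about $\theta$ of a class boundary can reveal this. They form a fraction $\theta$ of the data for coarse labels, but a fraction $\theta/\delta$ for $K$ cells of diameter $\delta$. Ruling out errors in $d$ directions takes about $d$ such samples, which suggests $\theta\approx\delta d/n$.

However, the boundaries are unknown too. With $n/K$ samples per class, each boundary is located only to accuracy $g=\delta K/n$. When $\theta\ll g$, one displaced sample can be explained by moving the boundary. Evidence against the backbone now requires *two* samples that appear in the wrong order, and there are about $K(\theta/g)^2$ such pairs. Setting this equal to $d$ suggests $\theta\approx\delta\sqrt{dK}/n$. We prove that these two estimates give the whole answer.

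## 4 Theory of Label Granularity

### 4.1 Source data distribution

An input $x=(x_1,x_2,\dots)$ has independent standard Gaussian coordinates. A *backbone* is a matrix $U$ with $r$ orthonormal rows in $\ell^2$. The latent vector is $z=Ux\sim N(0,I_r)$. We consider a finite-dimensional family and a power-law family:

$$\mathcal U_d=\{U:U=U\Pi_d\},\qquad \mathcal U^\beta=\{U:\|U(I-\Pi_j)\|\le j^{-\beta}\text{ for all }j\ge r\}.$$

The source label is $y=f(z)$.

**Definition 4.1 (Regular labels).** A function $f:\mathbb R^r\to[K]$ is *regular* if its nonempty classes $\mathcal C_a=f^{-1}(a)$ satisfy two conditions.

1. Each class is convex and has Gaussian measure between $1/(\kappa K)$ and $\kappa/K$.
2. Each class that meets $B$ has diameter at most $\kappa\delta$.

Softmax heads, decision trees with linear splits, and nearest-centroid clustering within convex superclasses all have convex classes. The remaining conditions say that the classes are balanced, and are not elongated in the center of the distribution.

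### 4.2 Target data distribution

The target label is $t(z)$, where $t$ is a *linear classifier*: the argmax of at most $k$ affine functions. We assume that $f$ *refines* $t$, meaning that $t$ is constant on each source class.

**Definition 4.2 (Minimax error).** For a family $\mathcal U$ of backbones, let

$$R_K(\mathcal U)=\inf_{\hat h}\ \sup_{U\in\mathcal U,\ f,\ t}\ \mathbb P[\hat h(x)\ne t(Ux)].$$

The supremum is over linear classifiers $t$ and regular $f$ that refine $t$. The classifier $\hat h$ is computed from $n$ independent samples $(x,f(Ux),t(Ux))$. The learner knows $\mathcal U$ and $K$, but not $U$, $f$ or $t$. We define $R_{\rm base}(\mathcal U)$ in the same way without $f$.

### 4.3 Learner

The following procedure gives our main upper bounds. Its inputs are a dimension $d$ and an accuracy $\theta_*$. It keeps the first $d$ coordinates of each input and splits the data into $2\lceil L\rceil+3$ batches of equal size $m$. Each numbered step uses a new batch. To *pair* a batch, match the samples of each source class into disjoint pairs $(x,x')$ in order of arrival.

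**Phase I.**

1. Pair a batch. Let the rows of $U'$ be the top $r$ eigenvectors of the average of $(xx'^\top+x'x^\top)/2$.
2. Pair a batch and keep the pairs with $|U'(x+x')|\le1$. Let the rows of $\hat U$ be the bottom $r$ eigenvectors of the average of $(x-x')(x-x')^\top/2$ over these pairs. Set $\theta=\theta_0:=\delta L^2(\sqrt{d/n}+\sqrt{dK}/n)$.

**Phase II.** While $\theta>\theta_*$, put $\tau=3\theta L$ and perform two steps.

3. (*Head*) Form the hulls $H_a=\operatorname{conv}\{\hat Ux_i:y_i=a\}$ and shrink them to $D_a=\{\zeta:\zeta+2\tau B\subseteq H_a\}$. *Keep* class $a$ if $\emptyset\ne D_a\subseteq B/2$.
4. (*Backbone*) Over matrices $V$ with $V\hat U^\top=I$, minimize, to accuracy $n^{-3}$, the batch average of the convex loss
$$\ell(V)=\mathbf 1\{y\text{ is kept}\}\operatorname{dist}(Vx,D_y).$$
Replace $\hat U$ by $(VV^\top)^{-1/2}V$ and $\theta$ by $\theta/4$.

**Probe.**

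5. Fit a linear classifier on $\hat Ux$ by minimizing the number of target errors.

Since $r$ and $k$ are fixed, all steps take polynomial time.

### 4.4 Main results

Define

$$\rho(d,K)=\frac1n\min\Big\{d,\ K^{-1/r}\big(d+\sqrt{dK}\big)\Big\}.$$

**Theorem 4.1 (Granularity law).** Let $d_0\le d\le n/\Lambda^3$.

1. If $K\le n^2/(d\Lambda^6)$, then $R_K(\mathcal U_d)\approx\rho(d,K)$, and this rate is attained in polynomial time. The lower bound holds for every $K\ge K_0$.
2. $R_{\rm base}(\mathcal U_d)\approx d/n$. If $K\ge n^2L^2/d$, then also $R_K(\mathcal U_d)\approx d/n$.

The error falls as $K^{-1/r}$ until $K=d$, where the gain over every coarse-label learner is $d^{1/r}$, up to logarithms. For $r\ge3$ it then rises as $K^{1/2-1/r}$. The turning point does not depend on $n$, so it is not caused by classes running out of samples.

**Theorem 4.2 (Scaling law).** Let $\beta>1/r$. Then $R_{\rm base}(\mathcal U^\beta)\approx n^{-\beta/(\beta+1)}$, and for $K\le n$,

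$$R_K(\mathcal U^\beta)\approx\min\Big\{n^{-\frac{\beta}{\beta+1}},\ \big(nK^{1/r}\big)^{-\frac{\beta}{\beta+1}}+\big(nK^{1/r-1/2}\big)^{-\frac{2\beta}{2\beta+1}}\Big\}.$$

The lower bound holds for every $K\ge K_0$. Consequently,

$$\inf_K R_K(\mathcal U^\beta)\approx n^{-\frac{\beta}{\beta+1-1/r}}.$$

This rate is attained in polynomial time at $K=\lceil K^*\rceil$, where $K^*=n^{1/(\beta+1-1/r)}$. Attaining it requires $K\ge K^*/L^C$, and for $r\ge3$ it requires $K\approx K^*$.

For example, take $r=3$ and $\beta=1$. Every fixed granularity gives error $n^{-1/2}$, whereas $n^{3/5}$ classes give $n^{-3/5}$. The proofs of both theorems span Appendices A to E.

We next drop all assumptions on the label functions. For $u\in B$, let $z,z'$ be jointly Gaussian standard vectors with cross-covariance $I-uu^\top$. Define the directional noise sensitivity and the *alignment modulus* by

$$N_f(u)=\mathbb P[f(z)\ne f(z')],\qquad \omega(\eta)=\sup\{N_t(u):u\in B,\ N_f(u)\le\eta\}.$$

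**Theorem 4.3 (Alignment).** Let $f:\mathbb R^r\to[K]$ and $t:\mathbb R^r\to[k]$ be arbitrary measurable functions. Let $d\ge d_0$ and $0<\eta\le1$.

1. Let $U\in\mathcal U_d$. Suppose a matrix $V$ with $d$ columns and an arbitrary head $g$ satisfy $\mathbb P[g(Vx)\ne f(Ux)]\le\eta/2$. Then some affine map $A$ satisfies $\mathbb P[t(A(Vx))\ne t(Ux)]\le r\,\omega(\eta)$.
2. Suppose $n\eta\ln(eK/\eta)\le cd$. Then every learner that sees only $n$ source-labeled samples has worst-case target error at least $\omega(\eta)/8$ over $\mathcal U_d$, even if it knows $f$ and $t$.
3. If $f$ refines $t$, then $\omega(\eta)\le\eta$. If $f$ is regular, $t$ is a linear classifier and $\eta\le c$, then $\omega(\eta)\le CK^{-1/r}\eta$.

**Corollary 4.4 (Ordinary pretraining).** In the setting of Theorem 4.1, let $K\le d$. Use half the data to train a network $x\mapsto\arg\max_a(\langle w_a,Vx\rangle+b_a)$ with $V\in\mathbb R^{r\times d}$, by any method. Use the other half to fit a probe on $Vx$. With probability $1-O(n^{-3})$, if the network has zero source training error, then the probe has target error at most $L^C\rho(d,K)$.

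These two statements are proved in Appendix F.

## 5 Relation to Empirical Results

We report no new experiments, and the comparison with Hong et al. (2023) is qualitative.

- (*Interior optimum*) Their ResNet50 error on iNaturalist is 4.43% with 11 classes, 4.20% with 1,103 classes and 4.33% with 6,485 classes. The last setting still averages 77 samples per class. Theorem 4.1 produces such an early turn.
- (*Alignment*) Clusters formed within superclasses transfer better than clusters formed across them. The former guarantee $\omega(\eta)\le\eta$, and the latter do not.
- (*One label per sample*) Theorem 4.1 says that extreme granularity gives no benefit. It does not explain the harm they observe, since a minimax learner can ignore useless labels.

## 6 Conclusion

In this model, fine labels carry information that no coarse-label learner can recover. Extracting the full benefit requires a label space that grows polynomially with the data.

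The results assume Gaussian inputs, a linear backbone and a fixed latent dimension, and the logarithmic factors depend on $r$. The rates are worst-case over regular labelings, so special labelings may do better. Whether the same law holds for nonlinear backbones remains open.

# Appendix

## A Theory, Problem Setup

### A.1 Conventions and plan of presentation

We take $K_0$ large enough that $\kappa\delta\le1/(20\sqrt r)$, and enlarge it in Lemma D.3 and Appendix E. Since $r\ge2$, we have $\delta\sqrt{dK}\ge1$, and hence $\rho(d,K)\ge1/n$.

*With high probability* (w.h.p.) means with probability $1-O(n^{-3})$. An event is *negligible* if its probability decays faster than every power of $n$. A centered Gaussian vector in $\mathbb R^r$ with covariance at most $\sigma^2I$ has norm at most $\sigma L$ outside a negligible event. Standard facts (G1)–(G6) are stated in Appendix G.

We first reduce Theorems 4.1 and 4.2 to two propositions. Appendices B to D prove the first, and Appendix E proves the second.

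### A.2 Main results

**Proposition A.1 (Upper bound).** Suppose $f$ is regular, $d\ge r$, and

$$\Lambda\,\frac{\delta(d+\sqrt{dK})}{n}\le\theta_*\le\frac\delta\Lambda,\qquad \|U(I-\Pi_d)\|\le\frac{\theta_*}2. \tag{1}$$

With probability $1-O(n^{-2})$, the learner of Section 4.3 satisfies $\|\hat U-OU\|\le3\theta_*$ for some orthogonal matrix $O$, and has target error at most $CL\theta_*$.

For the lower bound, fix a set $\mathcal V$ of at least $e^{cd}$ unit vectors, supported on coordinates $r+1,\dots,d-1$, with pairwise inner products in $[0,1/2]$. Normalized words of a constant-weight Gilbert–Varshamov code give such a set. For $0<\theta\le1$, let $U_v$ have rows

$$\sqrt{1-\theta^2}\,e_1+\theta v,\quad e_2,\ \dots,\ e_r. \tag{2}$$

**Proposition A.2 (Lower bound).** Let $d_0\le d\le n$ and $t(z)=\mathbf 1\{z_1>0\}$. Put $\bar\rho=d/n$ if $K\ge n^2L^2/d$ or there are no source labels. Otherwise put $\bar\rho=\rho(d,K)$. If $\theta\le\bar\rho/L^6$, every learner has target error at least $\theta/(4\pi)$ for some $v\in\mathcal V$ and some regular $f$ refining $t$.

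We also use a simple observation. If $t$ is a linear classifier and $\|V-U\|\le\alpha$, then

$$\mathbb P[t(Vx)\ne t(Ux)]\le C\alpha L+1/n. \tag{3}$$

Indeed, outside a negligible event, disagreement forces $z$ to lie within $\alpha L$ of one of at most $k^2$ hyperplanes.

Apply (3) with $V=U\Pi_d$ and use (G1). Minimizing the number of target errors over linear classifiers on $\Pi_dx$ then gives expected error at most

$$CL\big(\|U(I-\Pi_d)\|+d/n\big). \tag{4}$$

For $U\in\mathcal U_d$ the data are separable, so this minimization is a linear program.

**Proof of Theorem 4.1.** Proposition A.2 gives all the lower bounds. The upper bound $d/n$ is (4). In part 1, the choice $\theta_*=\Lambda\delta(d+\sqrt{dK})/n$ is at most $2\delta/\Lambda^2$, so it satisfies (1). Use whichever of (4) and Proposition A.1 gives the smaller bound. ∎

**Proof of Theorem 4.2.** Put

$$d_1=n^{\frac1{\beta+1}},\qquad d_2=(n/\delta)^{\frac1{\beta+1}},\qquad d_3=\big(n/(\delta\sqrt K)\big)^{\frac2{2\beta+1}}.$$

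These are the values of $d$ at which $d^{-\beta}$ equals $d/n$, $\delta d/n$ and $\delta\sqrt{dK}/n$, respectively. Let $d=\lceil\max\{d_1,\min(d_2,d_3)\}\rceil$. The claimed rate is $\asymp d^{-\beta}$, and $\rho(d,K)\ge d^{-\beta}$.

As $K$ grows, $d_2$ increases and $d_3$ does not increase. Both equal $K^*$ at $K=K^*$. Hence $d\le\lceil K^*\rceil\le n^{1-c}$ for every $K$, because $\beta>1/r$.

For the lower bound take $\theta=d^{-\beta}/L^6$. The backbones (2) lie in $\mathcal U^\beta$, and Proposition A.2 applies.

For the upper bound, use (4) if $d_1\ge\min(d_2,d_3)$. Otherwise take $\theta_*=\Lambda\delta(d+\sqrt{dK})/n\asymp\Lambda d^{-\beta}$. Condition (1) holds because $d\le n^{1-c}$ and $K\le n$, so Proposition A.1 applies. This is the case that occurs at $K=\lceil K^*\rceil$.

The baseline follows from (4) and Proposition A.2 with $d=\lceil d_1\rceil$. The remaining statements follow by minimizing the displayed rate over $K$. ∎

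## B Geometry of the Classes

Call a class *central* if it meets $\frac34B$. Any fixed ball meets at least $cK$ classes, since every class has measure at most $\kappa/K$.

We use a standard fact about a bounded convex set $H$. The points of $H$ within distance $s$ of its boundary have volume at most $s$ times its surface area, and hence at most

$$Cs\,(\operatorname{diam}H)^{r-1}. \tag{5}$$

In particular, a convex set of diameter $O(\delta)$ and volume $\Omega(\delta^r)$ contains a ball of radius $\Omega(\delta)$.

**Lemma B.1.** A central class has volume $\asymp\delta^r$ and contains a ball of radius $c\delta$. Its closure is a union of at most $C$ simplices.

*Proof.* The first sentence follows from Definition 4.1 and (5), and it holds for every class meeting $B$.

Let $\mathcal C$ be central. Every class meeting $\mathcal C+\delta B$ meets $B$, so by comparing volumes there are at most $C$ such classes. Separate each of the others from $\mathcal C$ by a hyperplane. Let $Q\supseteq\mathcal C$ be the intersection of the resulting closed halfspaces.

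An interior point of $Q$ within distance $\delta$ of $\mathcal C$ belongs to no other class, so it belongs to $\mathcal C$. By convexity, $Q=\overline{\mathcal C}$. Thus $\overline{\mathcal C}$ is a polytope with at most $C$ facets, and it can be triangulated with at most $C$ simplices. ∎

**Lemma B.2 (Boundary layer).** Let $D$ be compact and convex, have diameter at most $\kappa\delta$, and contain a ball of radius $c_0\delta$. Let $|u|=1$ and $0<h\le c_0\delta$. There is a set $W\subseteq D$ of volume at least $c\delta^{r-1}h$ such that

$$\operatorname{dist}(\zeta+h'u,D)\ge ch\qquad\text{for all }\zeta\in W,\ h'\ge2h.$$

*Proof.* Consider the lines parallel to $u$ that meet the concentric ball of radius $c_0\delta/2$. On each line, let $b$ be a point of that ball, and let $e$ be the last point of $D$ in direction $u$. Let $W$ be the union of the segments $[e-hu,e]$. They lie in $D$, and Fubini's theorem gives the volume bound.

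Let $\nu$ be an outer unit normal to $D$ at $e$. Since $b+c_0\delta\nu/2\in D$, we have $\langle\nu,e-b\rangle\ge c_0\delta/2$. Hence $\langle\nu,u\rangle\ge c_0/(2\kappa)$. The distance in question is at least $\langle\nu,\zeta+h'u-e\rangle\ge h\langle\nu,u\rangle$. ∎

The next lemma is a finite-sample form of an estimate of Bárány and Larman (1988).

**Lemma B.3 (Hulls fill the classes).** Let $H_a^\circ$ be the convex hull of the true latent vectors of class $a$ in one batch. W.h.p., every central class satisfies $\operatorname{vol}(\mathcal C_a\setminus H_a^\circ)\le CL^r/m$.

*Proof.* By (G1), w.h.p. a sample falls in every intersection of a simplex in $B$ with a halfspace that has volume at least $s=CL/m$.

Let $T$ be one of the simplices of Lemma B.1, and let $\zeta\in T\setminus H_a^\circ$. Some closed halfspace with $\zeta$ on its boundary contains no sample in $T$. Let $\lambda_0,\dots,\lambda_r$ be the barycentric coordinates of $\zeta$, indexed so that $\lambda_0$ is the largest. The parallelepiped

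$$\{|\lambda_j'-\lambda_j|\le\lambda_j/r\ \text{ for }1\le j\le r\}$$

lies in $T$ and is symmetric about $\zeta$. The halfspace contains half of it, so $\prod_{j\ge1}\lambda_j\le Cs/\operatorname{vol}(T)$.

The subset of $[0,1]^r$ on which the product of the coordinates is at most $\alpha$ has volume at most $C\alpha(1+\ln_+(1/\alpha))^{r-1}$. Summing over the $r+1$ choices of largest coordinate gives $\operatorname{vol}(T\setminus H_a^\circ)\le CsL^{r-1}$. Now sum over the simplices. ∎

## C Fine-grained Learning, Phase I: Initialization

Assume (1) in this appendix and the next. It implies

$$d\le n/\Lambda^2,\qquad dK\le n^2/\Lambda^4,\qquad \theta_*\ge\Lambda/n.$$

We first account for truncation. Put

$$\tilde U=(U\Pi_dU^\top)^{-1/2}U\Pi_d,\qquad \tilde z=\tilde Ux,\qquad P=\Pi_d-\tilde U^\top\tilde U.$$

Then $\|\tilde U-U\|\le\theta_*/2+\theta_*^2/4\le\theta_*$ and $UP=\tilde UP=0$. So **$Px$ is independent of $(z,\tilde z,y)$**. From now on $x$ denotes the truncated input, while $z$ remains the true latent vector.

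Suppose $V$ has $r$ orthonormal rows in $\mathbb R^d$ and $\|VP\|\le\theta$. Then the singular values of $V\tilde U^\top$ lie in $[\sqrt{1-\theta^2},1]$, because $V\tilde U^\top\tilde UV^\top=I-VPV^\top$.

### C.1 Main result

**Proposition C.1.** W.h.p., Phase I returns $\hat U$ with $\|\hat UP\|\le\theta_0$. Moreover $\theta_0\le2\delta L^2/\Lambda$, and $\theta_0\le\theta_*$ if $K\ge n/\Lambda$.

*Proof.* Put $M=\min(m,m^2/K)$. Since $m\asymp n/L$, we have $M\ge cd\Lambda^2/L$. Lemma C.2 below counts the pairs.

*Step 1.* Condition on the labels. The samples are then independent, and $\mathbb E[x\mid y=a]=\tilde U^\top\mu_a$ with $\mu_a=\mathbb E[\tilde z\mid y=a]$. Thus the matrix $S_1$ of step 1 has conditional mean $\tilde U^\top\Sigma\tilde U$, where $\Sigma$ is the average of $\mu_a\mu_a^\top$ over the pairs.

Each class has probability at least $1/(\kappa n^2)$. Therefore a centered Gaussian variable of variance $\sigma^2$, conditioned on a class, has sub-Gaussian norm at most $C\sigma\sqrt L$. In particular, $|\mathbb E[\tilde z-z\mid y=a]|\le C\theta_*\sqrt L$.

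For $i\le r$, consider the classes that meet the ball of radius $1/(8\sqrt r)$ about $e_i/2$. They satisfy $|\mu_a-e_i/2|\le1/(4\sqrt r)$, and w.h.p. they supply a constant fraction of the pairs. Every unit vector has a coordinate of size at least $1/\sqrt r$, so $\Sigma\succeq cI$.

For a unit vector $e$, the products $\langle e,x\rangle\langle e,x'\rangle$ have sub-exponential norm at most $CL$. By (G2) and a $1/4$-net of the sphere, w.h.p.

$$\|S_1-\tilde U^\top\Sigma\tilde U\|\le CL\sqrt{(d+L)/M}\le CL^2/\Lambda.$$

The Davis–Kahan theorem gives $\|U'P\|\le L^{-2}$.

*Step 2.* Outside a negligible event, every sample has $|\tilde z-z|\le\theta_*L$, and every pair has $|U'P(x+x')/2|\le1/L$. A kept pair therefore has its latent midpoint in $\frac34B$. By convexity its class is central. Conversely, all pairs from classes that meet $B/8$ are kept. So w.h.p. at least $cM$ pairs are kept.

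For a kept pair, $w=(x-x')/\sqrt2$ satisfies $|\tilde Uw|\le2\kappa\delta$. Condition on all the vectors $z$, $\tilde z$ and $P(x+x')$. This fixes the selection, and leaves the vectors $Pw$ independent with law $N(0,P)$. Let $S_2$ be the average of $ww^\top$. By (G3), w.h.p.

$$\|\tilde US_2\tilde U^\top\|\le4\kappa^2\delta^2\le\tfrac1{100},\qquad PS_2P\succeq\tfrac12P,\qquad \|PS_2\tilde U^\top\|\le C\delta\sqrt{(d+L)/M}.$$

For the last bound, each column of $PS_2\tilde U^\top$ is a centered Gaussian vector with covariance at most $(C\delta^2/M)P$.

By the first bound, the bottom $r$ eigenvalues of $S_2$ are at most $1/100$. A corresponding unit eigenvector $e$, with eigenvalue $\lambda$, satisfies $(PS_2P-\lambda)Pe=-PS_2\tilde U^\top\tilde Ue$. Hence

$$\|\hat UP\|\le C\delta\sqrt{(d+L)/M}\le\theta_0.$$

The bound $\theta_0\le2\delta L^2/\Lambda$ follows from (1). Finally, if $K\ge n/\Lambda$, then $\theta_0\le2L^2\sqrt\Lambda\,\delta\sqrt{dK}/n\le\theta_*$. ∎

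### C.2 Lemma

**Lemma C.2.** Fix a set $\mathcal S$ of at least $cK$ classes. W.h.p., the number of pairs with labels in $\mathcal S$ is $\asymp M$.

*Proof.* Let $N_a$ be the number of samples in class $a$. The number of pairs is $\sum_{a\in\mathcal S}\lfloor N_a/2\rfloor$.

Suppose $m\ge4\kappa K$. Chernoff's bound gives $N:=\sum_{\mathcal S}N_a\ge|\mathcal S|m/(2\kappa K)\ge2|\mathcal S|$ w.h.p. The number of pairs then lies between $N/4$ and $m$.

Suppose $m<4\kappa K$, so that $M\asymp m^2/K$. Then $\mathbb P[N_a\ge2]\ge c(m/K)^2$, and

$$\mathbb Ee^{\lfloor N_a/2\rfloor}\le1+\sum_{j\ge2}\frac{(e\kappa m/K)^j}{j!}\le1+C(m/K)^2.$$

By (G4), both tail bounds hold with failure probability $e^{-cM}$. ∎

## D Fine-grained Learning, Phase II: Contraction

### D.1 Main result

**Proposition D.1.** Suppose $K<n/\Lambda$, $\theta_*\le\theta\le2\delta L^2/\Lambda$ and $\|\hat UP\|\le\theta$. W.h.p., one round of Phase II returns $\hat U_{\rm new}$ with $\|\hat U_{\rm new}P\|\le\theta/4$.

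*Setup.* Condition on $\hat U$. Regularity is invariant under orthogonal changes of the latent coordinates. By the polar decomposition, we may therefore assume that $A=\hat U\tilde U^\top$ is symmetric and positive definite. Then

$$\|A-I\|\le\theta^2,\qquad \|\hat U-\tilde U\|\le2\theta. \tag{6}$$

The matrix $V^*=A^{-1}\tilde U$ is feasible in step 4. It satisfies $V^*P=0$ and $\|V^*-\tilde U\|\le2\theta^2$.

Call $V$ *near* if $\|V-\tilde U\|\le2\theta$. For each fixed near $V$, we have $|Vx-z|\le\tau$ outside a negligible event. Define

$$p=L^{r+1}K/n+\tau/\delta,\qquad \mathcal E=\{\Delta:\Delta\hat U^\top=0,\ \|\Delta\|=\theta/4\}.$$

Note that $1/n\le p=o(1)$, and that $V^*+\Delta$ is near for all $\Delta\in\mathcal E$.

*Proof of Proposition D.1.* Condition on the batch of step 3, and assume the conclusions of Lemma D.2. Fix $\Delta\in\mathcal E$ and put $X=\ell(V^*+\Delta)-\ell(V^*)$. Lemma D.3 gives $\mathbb EX\ge c\theta^2/\delta$.

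We have $|X|\le|\Delta x|$, and $\mathbb P[X\ne0]\le Cp$ by Lemma D.2. Split according to whether $|\Delta x|\le\theta L$, and apply Cauchy–Schwarz on the negligible complement. For every integer $j\ge2$, this gives

$$\mathbb E|X|^j\le Cp(\theta L)^j+(C\theta\sqrt j)^j/n\le p\,j!\,(C\theta L)^j.$$

Apply (G2) on a $\theta n^{-3}$-net of $\mathcal E$, which can be chosen with at most $e^{CdL}$ elements. Outside a negligible event all inputs have norm at most $n$, so passing from the net to $\mathcal E$ costs at most $\theta/n^2$. Let $F$ denote the batch average of $\ell$. W.h.p., for all $\Delta\in\mathcal E$,

$$F(V^*+\Delta)-F(V^*)\ge\frac{c\theta^2}\delta-C\theta\Big(L^2\sqrt{\frac{pd}n}+\frac{L^3d}n\Big). \tag{7}$$

Put $\psi=\theta/\delta$. By (1), both $d/n$ and $\sqrt{dK}/n$ are at most $\psi/\Lambda$. Hence

$$\frac{pd}n=L^{r+1}\frac{dK}{n^2}+3L\psi\frac dn\le\psi^2\Big(\frac{L^{r+1}}{\Lambda^2}+\frac{3L}\Lambda\Big).$$

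The bracket in (7) is therefore $o(\psi)$. The right side of (7) is at least $c\theta^2/(2\delta)\ge n^{-2}$.

By convexity, every $n^{-3}$-approximate minimizer $V$ satisfies $\|V-V^*\|<\theta/4$. So $\|VP\|\le\theta/4$. Since $V\hat U^\top=I$, all singular values of $V$ are at least one. Orthonormalizing its rows therefore does not increase $\|VP\|$. ∎

**Proof of Proposition A.1.** By Proposition C.1, Phase II is entered only if $K<n/\Lambda$. It has at most $\lceil L\rceil$ rounds, since $\theta_0\le1$ and $\theta_*\ge1/n$. Proposition D.1 and a union bound give $\|\hat UP\|\le\theta_*$ at the end. As in (6), $\|\hat U-OU\|\le3\theta_*$ for some orthogonal $O$.

By (3), the linear classifier $t(O^\top\hat Ux)$ has error at most $CL\theta_*$. By (G1), the probe has error at most $C(L\theta_*+L/m)\le C'L\theta_*$. ∎

### D.2 Lemmas

**Lemma D.2 (The fitted head).** W.h.p. over the batch of step 3, the following hold.

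1. Every kept class is central and satisfies $D_a+\tau B\subseteq\overline{\mathcal C_a}$.
2. At least $cK$ classes are kept, and each kept $D_a$ contains a ball of radius $c\delta$.
3. For each fixed near $V$ and a fresh sample, $\mathbb P[\ell(V)\ne0]\le Cp$.

*Proof.* Since $\hat U$ is near, we may assume $|\hat Ux_i-z_i|\le\tau$ throughout the batch. Then $H_a\subseteq H_a^\circ+\tau B$ and $H_a^\circ\subseteq H_a+\tau B$. A common summand $\tau B$ can be cancelled from an inclusion between compact convex sets, by comparing support functions.

From $D_a+2\tau B\subseteq H_a^\circ+\tau B$ we get $D_a+\tau B\subseteq H_a^\circ\subseteq\mathcal C_a$. This proves part 1.

For a central class, put $G_a=\{\zeta:\zeta+4\tau B\subseteq H_a^\circ\}$. Cancellation gives $G_a+3\tau B\subseteq H_a$, so $G_a+\tau B\subseteq D_a$. Lemma B.3 and (5) give

$$\operatorname{vol}(\mathcal C_a\setminus G_a)\le C(L^r/m+\tau\delta^{r-1})\le Cp\,\delta^r.$$

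As $p=o(1)$, the set $D_a$ has volume at least $c\delta^r$. By (5) it contains a ball of radius $c\delta$. Every class that meets $B/8$ lies in $B/2$, so it is kept. This proves part 2.

If $z\in G_y$ and $|Vx-z|\le\tau$, then $\ell(V)=0$. Summing the last display over at most $K=\delta^{-r}$ classes proves part 3. ∎

The next lemma is the reason the rate contains $\sqrt{dK}$ rather than $K$. The errors in the fitted head may be much larger than $\theta$, but they do not bias the backbone toward any irrelevant direction.

**Lemma D.3 (Curvature).** On the event of Lemma D.2, every $\Delta\in\mathcal E$ satisfies $\mathbb E[\ell(V^*+\Delta)-\ell(V^*)]\ge c\theta^2/\delta$.

*Proof.* By (6), $\|\Delta\tilde U^\top\|=\|\Delta(\tilde U-\hat U)^\top\|\le\theta^2/2$. So replacing $\Delta$ by $\Delta P$ changes the expected loss by at most $C\theta^2$. Also $\sigma:=\|\Delta P\|\ge\theta/8$.

Put $\zeta=V^*x$ and $\varphi_a=\operatorname{dist}(\cdot,D_a)$. The Gaussian vector $\Delta Px$ is independent of $(\zeta,z)$. It equals $\sigma gu$ plus an independent centered vector, where $g\sim N(0,1)$ and $u$ is a top left singular vector of $\Delta P$. Jensen's inequality and the symmetry of $g$ give

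$$\mathbb E[\ell(V^*+\Delta P)-\ell(V^*)]\ge\tfrac12\,\mathbb E\Big[\mathbf 1\{y\text{ kept}\}\big(\varphi_y(\zeta+\sigma|g|u)+\varphi_y(\zeta-\sigma|g|u)-2\varphi_y(\zeta)\big)\Big].$$

The integrand is nonnegative by convexity.

Apply Lemma B.2 to each kept $D_a$ with $h=\theta/16$. This gives disjoint sets $W_a\subseteq D_a$ of total volume at least $cK\delta^{r-1}\theta=c\theta/\delta$. The density of $\zeta$ is bounded below on $B$, so $\zeta$ lies in their union with probability at least $c\theta/\delta$.

If $\zeta\in W_a$, then $y=a$ outside a negligible event, by Lemma D.2(1). If also $|g|\ge1$, the integrand is at least $c\theta$. The expected excess loss is therefore at least $c\theta^2/\delta-C\theta^2$. Taking $K_0$ large absorbs the second term. ∎

## E Lower Bounds

### E.1 Main result

*Proof of Proposition A.2.* Draw $v$ uniformly from $\mathcal V$. For distinct $v,v'$, the first rows of $U_v$ and $U_{v'}$ form an angle of at least $\theta$. Their target labels therefore disagree with probability at least $\theta/\pi$.

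Given a learned classifier, decode $v$ by choosing the closest target classifier. If decoding fails, the learned classifier has error at least $\theta/(2\pi)$. By (G5), for $d_0$ large, it suffices to prove

$$I(v;\text{data})\le1+Cd/L. \tag{8}$$

**The source labels.** Let $q=2\lfloor K^{1/r}/2\rfloor$, and let $\Phi$ be the standard normal distribution function. Work in the coordinates $(\Phi(z_1),\dots,\Phi(z_r))$, which are uniform on the unit cube.

Divide each of the last $r-1$ coordinates into $q$ equal intervals. This gives $q^{r-1}$ *columns*. Cut each column along the first coordinate at $1/2$, and at one uniformly random point of each window

$$J_j=\Big[\frac jq-\frac1{4q},\ \frac jq+\frac1{4q}\Big],\qquad 1\le j<q,\quad j\ne q/2.$$

The cuts are independent across windows and columns. Name the resulting $q^r\le K$ boxes by a uniformly random injection into $[K]$.

Each box has measure between $q^{-r}/2$ and $3q^{-r}/2$. For $K_0$ large, the boxes that meet $B$ have diameter $O(1/q)$ in the original coordinates. So this labeling $f$ is regular, and it refines $t$.

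**Notation.** Let $X$ denote all the inputs, $\mathbf t$ all the target labels, and $\mathcal P$ the partition of the sample by source label. Given $(X,\mathbf t,\mathcal P)$, the names carry no information about $v$. Since $X$ is independent of $v$,

$$I(v;\text{data})=I(v;\mathbf t,\mathcal P\mid X).$$

The column of each sample is determined by $X$. For sample $i$, put $w_i=\Phi(z_{i1})$ and $u_i=\Phi(x_{i1})$. Put $\varepsilon=2\bar\rho/L^5$, so that $\varepsilon\ge n^{-2}$. The variable $z_{i1}-x_{i1}$ has variance at most $2\theta^2$. Hence, outside a negligible event,

$$|w_i-u_i|\le\varepsilon\quad\text{for all }i. \tag{9}$$

The target label of sample $i$ equals $\mathbf 1\{u_i>1/2\}$ except with probability $3\varepsilon\le6d/(nL^5)$. By (G5),

$$H(\mathbf t\mid X)\le Cd/L^4. \tag{10}$$

This proves (8) when there are no source labels. With source labels there are three cases.

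**Case 1: $K\le d$.** Reveal $f$, which is independent of $v$. The target labels are then functions of the source labels. The guess $f(x_{i1},\dots,x_{ir})$ for $y_i$ fails with probability at most $3q\varepsilon\le Cd/(nL^5)$. By (G5),

$$I(v;\text{data})\le\sum_iH(y_i\mid X,f)\le Cd/L^4.$$

**Case 2: $K\ge n^2L^2/d$.** Encode $\mathcal P$ by letting each sample point to the first earlier sample of its class, if there is one. A pointer exists with probability at most $\kappa n/K\le\kappa d/(nL^2)$. By (G5), $H(\mathcal P)\le Cd/L$. Together with (10), this gives (8).

**Case 3: $d<K<n^2L^2/d$.** Let $\lambda=n/q^{r-1}$ be the expected number of samples in a column. Here $\varepsilon\le4\delta\sqrt{dK}/(nL^5)$, so

$$q\varepsilon\le4/L^4,\qquad \lambda\varepsilon\le C\sqrt{d/K}\,/L^5. \tag{11}$$

Let $\mathcal G$ be the event that (9) holds and that no interval of length $2\varepsilon$ contains more than $L$ of the values $u_i$ from one column. The second condition fails with probability at most $n(2\lambda\varepsilon)^{\lfloor L\rfloor}$. So the complement of $\mathcal G$ is negligible. The event $\mathcal G$ depends only on $(X,v)$.

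Call the random cut in window $J_j$ of a column *active* if at least two samples in that column have $|u_i-j/q|\le3/q$. Activity is determined by $X$. For each active cut, at position $s$, reveal the set of samples in its column with $w_i>s$. Let $\mathbf A$ be the collection of revealed sets.

On $\mathcal G$, the triple $(X,\mathbf t,\mathbf A)$ determines $\mathcal P$. To see this, take two samples in the same column. If $|u_i-u_{i'}|>2/q$, they lie in different boxes by (9) and (11). Otherwise every random cut between them is active, so $\mathbf t$ and $\mathbf A$ tell whether they are separated.

By (G5), it follows that $H(\mathcal P\mid X,\mathbf t,\mathbf A)=o(1)$. Thus

$$I(v;\text{data})\le I(v;\mathbf A\mid X)+H(\mathbf t\mid X)+o(1).$$

Lemma E.1 and (11) bound the first term by $CKL^2(\lambda\varepsilon)^2+o(1)\le Cd/L^8+o(1)$. This proves (8). ∎

### E.2 Lemmas

A known boundary reveals information linear in the displacement $\varepsilon$. The next lemma shows that an unknown boundary reveals only a quadratic amount.

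**Lemma E.1.** In Case 3, $I(v;\mathbf A\mid X)\le CKL^2(\lambda\varepsilon)^2+o(1)$.

*Proof.* Given $(X,v)$, the revealed sets are independent. By (G6), we may choose for each active cut a reference law $Q$ that depends only on $X$, and sum the expected divergences. There are at most $K\le n^3$ cuts.

Fix a cut with window $J$. Given $(X,v)$, its revealed set has law $\mu(A)=g_A/|J|$, where

$$g_A=\Big|J\cap\big[\max_{i\notin A}w_i,\ \min_{i\in A}w_i\big)\Big|$$

and $i$ ranges over the column. Define $g_A^\circ$ and $\mu^\circ$ in the same way with $u_i$ in place of $w_i$. On $\mathcal G$, we have $|g_A-g_A^\circ|\le2\varepsilon$.

Let $\mathcal F$ be the family of sets $\{i:w_i'>s\}$, over all $s$ and all $w'$ with $\max_i|w_i'-u_i|\le\varepsilon$. It depends only on $X$. For a given $s$, membership is undetermined only for samples with $u_i\in(s-\varepsilon,s+\varepsilon]$. So on $\mathcal G$ we have $|\mathcal F|\le(2n+1)2^L\le n^2$, and $\mu$ is supported on $\mathcal F$. Take

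$$Q=(1-2n^{-5})\mu^\circ+n^{-5}\operatorname{Unif}(\mathcal F)+n^{-5}\operatorname{Unif}(\text{all subsets of the column}).$$

We always have $\mathrm{KL}(\mu\|Q)\le2n$, so the complement of $\mathcal G$ contributes $o(1)$ in total. On $\mathcal G$ we have $\mu\le n^7Q$. By (G6) and the triangle inequality for Hellinger distance,

$$\mathrm{KL}(\mu\|Q)\le\frac{CL}{|J|}\sum_A\Big(\sqrt{g_A}-\sqrt{g_A^\circ}\Big)^2+CLn^{-5}.$$

If $g$ is the larger of $g_A$ and $g_A^\circ$, the summand is at most $g\min(1,4\varepsilon^2/g^2)$.

Let $s$ be uniform on $J$. The points $w_i$ divide $J$ into intervals; let $G$ be the length of the one containing $s$. Define $G^\circ$ in the same way from the points $u_i$. Then, on $\mathcal G$,

$$\frac1{|J|}\sum_A\Big(\sqrt{g_A}-\sqrt{g_A^\circ}\Big)^2\le\mathbb E_s\min\Big(1,\frac{4\varepsilon^2}{G^2}\Big)+\mathbb E_s\min\Big(1,\frac{4\varepsilon^2}{(G^\circ)^2}\Big).$$

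Now average over $(X,v)$, restricted to the event that $\mathcal G$ holds and the cut is active. By Lemma E.2, each term contributes at most

$$\int_0^1C\lambda^2\min\Big(\frac{4\varepsilon^2}\alpha,\ |J|^2\Big)\,d\alpha\le C(\lambda\varepsilon)^2L.$$

Summing over the cuts proves the lemma. ∎

**Lemma E.2 (Short gaps).** For every $h>0$,

$$\mathbb P[\mathcal G,\ \text{the cut is active},\ G\le h]\le C\lambda^2\min(h,|J|)^2.$$

The same holds for $G^\circ$.

*Proof.* Given $v$, the samples are independent, and $w_i$ is uniform and independent of its column. So for intervals $I$ and $I'$, the probability that two distinct samples of the column fall in $I$ and $I'$, respectively, is at most $\lambda^2|I||I'|$.

On $\mathcal G$, activity requires two of the values $w_i$ to lie within $4/q$ of the center of $J$. This has probability at most $(8\lambda/q)^2$. Since $|J|=1/(2q)$, this settles the case $h\ge|J|$.

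Let $h<|J|$ and suppose $G\le h$. There are two possibilities.

- Both endpoints of the interval containing $s$ are samples. They lie in $[s-h,s]$ and $[s,s+h]$, which has probability at most $(\lambda h)^2$.
- One endpoint is an endpoint of $J$. Then $s$ is within $h$ of an endpoint of $J$, and one sample is within $h$ of $s$. By activity, a different sample is within $4/q$ of the center of $J$. This has probability at most $(4qh)(2\lambda h)(8\lambda/q)=64(\lambda h)^2$.

The proof for $G^\circ$ is identical. ∎

## F Label Alignment

**Proof of Theorem 4.3.** Suppose $z,z'$ have cross-covariance $I-\sum_{j\le r}u_ju_j^\top$, where the $u_j\in B$ are orthogonal. Expand the class indicators of $f$ in Hermite polynomials, using an orthonormal basis along the $u_j$. This gives

$$\mathbb P[f(z)\ne f(z')]=\sum_{\alpha\in\mathbb N^r}W_f(\alpha)\Big(1-\prod_j(1-|u_j|^2)^{\alpha_j}\Big), \tag{12}$$

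where $W_f(\alpha)\ge0$ is the sum, over classes, of the squared coefficients at $\alpha$. The left side therefore lies between $\max_jN_f(u_j)$ and $\sum_jN_f(u_j)$. The same holds for $t$.

*Part 1.* Let $\Pi$ project onto the row space of $V$. Put $x'=\Pi x+(I-\Pi)\xi$, where $\xi$ is an independent standard Gaussian vector. Then $x'$ is standard Gaussian and $Vx'=Vx$. Hence $\mathbb P[f(Ux)\ne f(Ux')]\le\eta$.

The cross-covariance $U\Pi U^\top$ has the form above. So $N_f(u_j)\le\eta$ for all $j$, and consequently $\mathbb P[t(Ux)\ne t(Ux')]\le r\omega(\eta)$. Some fixed value of $\xi$ achieves this bound. For that value, $Ux'$ is an affine function of $Vx$.

*Part 2.* Fix $u\ne0$ with $N_f(u)\le\eta$. Choose latent coordinates in which $u=\theta e_1$, and use the backbones (2).

For distinct $v,v'\in\mathcal V$, the cross-covariance of $U_vx$ and $U_{v'}x$ is $I-(1-\langle v,v'\rangle)uu^\top$. The functions $s\mapsto1-(1-s)^j$ are concave on $[0,1]$ and vanish at zero. So by (12), the two target classifiers disagree with probability at least $N_t(u)/2$.

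The vector $e_d$ is orthogonal to $\mathcal V$. Hence the guess $f(U_{e_d}x)$ for the source label fails with probability exactly $N_f(u)\le\eta$. By (G5), $I(v;\text{data})\le n\eta\ln(eK/\eta)\le cd$. For small $c$, every decoder of $v$ fails with probability at least $1/2$. As in Appendix E, the target error is then at least $N_t(u)/8$. Take the supremum over $u$.

*Part 3.* If $f$ refines $t$, then $N_t\le N_f$, which gives the first claim.

For the second, write $z=\zeta+s\hat u$ and $z'=\zeta-s\hat u$, where $\hat u=u/|u|$. Here $s\sim N(0,|u|^2/2)$ is independent of $\zeta$, and the covariance of $\zeta$ lies between $I/2$ and $I$.

The target labels differ only if $\zeta$ is within $|s|$ of one of at most $k^2$ hyperplanes. So $N_t(u)\le C|u|$.

Apply Lemma B.2 to the closure of each central class, with direction $\hat u$ and $h=\min(|u|,c\delta)$. With probability at least $c\min(|u|/\delta,1)$, the midpoint $\zeta$ lies in one of the resulting sets and $|s|\ge2|u|$. In that case one of $z,z'$ lies outside the class of $\zeta$. Since classes are convex, $z$ and $z'$ lie in different classes. Thus

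$$N_f(u)\ge c\min(|u|/\delta,1).$$

For small $\eta$, the condition $N_f(u)\le\eta$ therefore forces $|u|\le C\delta\eta$. Hence $N_t(u)\le C'\delta\eta$. ∎

**Proof of Corollary 4.4.** Whether the network errs on a given sample is determined by the signs of $K-1$ quadratic polynomials in $O(d)$ parameters. The error events therefore have VC dimension $O(d\ln K)$ (Goldberg and Jerrum, 1995). By (G1), w.h.p. every network with zero training error has source error at most $CdL^2/n$.

By parts 1 and 3 of Theorem 4.3, some linear classifier on $Vx$ has target error at most $C\delta dL^2/n$. By (G1), fitting the probe multiplies this by a constant and adds $CL/n$. Finally, $\rho(d,K)\ge\delta d/n\ge1/n$ when $K\le d$. ∎

## G Probability Lemmas

We use the following standard facts.

**(G1) Relative VC bound** (Boucheron et al., 2005). Consider a class of events of VC dimension $D\ge1$ and $m\le n$ independent samples, with empirical measure $\mathbb P_m$. W.h.p., every event $E$ in the class satisfies

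$$\mathbb P(E)\le2\mathbb P_m(E)+CDL/m,\qquad \mathbb P_m(E)\le2\mathbb P(E)+CDL/m.$$

For fixed $k$, the error events of linear classifiers on $\mathbb R^j$ have VC dimension $O(j)$.

**(G2) Bernstein's inequality.** Let $X_1,\dots,X_m$ be independent, with $\mathbb E|X_i|^j\le p\,j!\,b^j$ for all integers $j\ge2$. With probability at least $1-2e^{-s}$, their average is within $Cb(\sqrt{ps/m}+s/m)$ of its mean.

**(G3) Gaussian vectors** (Vershynin, 2018). W.h.p., a standard Gaussian vector in dimension at most $d$ has norm at most $C\sqrt{d+L}$. W.h.p., the empirical second-moment matrix of at least $C(d+L)$ independent such vectors is at least $I/2$.

**(G4) Negative association** (Dubhashi and Ranjan, 1998). Let $N_a$ be multinomial counts. If the functions $g_a\ge0$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod_ag_a(N_a)\le\prod_a\mathbb Eg_a(N_a)$.

**(G5) Fano's inequality.** Suppose $Y$ takes at most $M$ values and can be guessed from $Z$ with error probability at most $\eta\le1$. Then $H(Y\mid Z)\le\eta\ln(eM/\eta)$. If $v$ is uniform on $\mathcal V$, every guess of $v$ from $Z$ fails with probability at least $1-(I(v;Z)+\ln2)/\ln|\mathcal V|$.

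**(G6) Divergence bounds.** For every conditional law $Q_X$, we have $I(v;Y\mid X)\le\mathbb E\,\mathrm{KL}(\mathbb P_{Y\mid X,v}\|Q_X)$. If $\mu\le MQ$ with $M\ge1$, then

$$\mathrm{KL}(\mu\|Q)\le C(1+\ln M)\sum\big(\sqrt\mu-\sqrt Q\big)^2.$$

The latter follows from $s\ln s-s+1\le C(1+\ln M)(\sqrt s-1)^2$ for $0\le s\le M$.
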